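\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\example}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{How Finely Can an Incentive-Compatible\\ Experiment Be Blocked?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study blocked experiments that select the best of several self-interested agents, when an agent can give up performance in one block to gain it in another. Outcomes are binary, there is no interference, and each agent treats $r$ units in each of $B$ blocks, $k=Br$ units in all. The design sees only the outcomes. It must make it dominant for each agent to maximize its expected average outcome, whatever actions the agent has available.

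We show that this requirement makes fine blocking expensive. To select, with probability $1-\delta$, an agent that leads $n-1$ others by $\Delta$, one needs $k$ of order $(\Delta^{-2}+B\Delta^{-1})\log(n/\delta)$, and this order suffices ($\Delta\le1/8$, $\delta\le1/4$). For two agents and $r\to\infty$, we characterize all limiting local power curves. Blocking is asymptotically free if and only if $B=o(\sqrt k)$. Once $B\ge 2r$, the best design has the local power of an unblocked experiment with $(1+o(1))r^2/\pi$ units per agent, however many blocks there are. Finally, for two agents and fixed $r$, the least incentive to deviate in a design that resolves gaps of order $k^{-1/2}$ is of order $k^{-(r-1)/2}$. For matched pairs it does not vanish.
\end{abstract}

\section{Introduction}

Blocking is one of the basic tools of experimental design. The experimenter sorts the units into \emph{blocks} of similar units, and gives every treatment the same number of units in every block. Differences between blocks then cancel from the comparison of treatments. The finest version is the \emph{matched-pair} design, which is optimal under several statistical criteria \cite{azriel,bai}.

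Toulis, Parkes, Pfeffer and Zou \cite{toulis} introduced experiments in which each treatment is run by an agent who wants to win. The agent chooses a hidden version of its treatment, and the design is \emph{incentive-compatible} if the agent does best by choosing the version that it would use without competition. Their theory is developed for one block. They extend it to several blocks when an agent's choices in different blocks are unrelated \cite[Appendix A]{toulis}, and they remark in a footnote that trade-offs between blocks could change the incentives.

To illustrate such trade-offs, suppose that a retailer compares two advertising agencies and blocks its customers by town. Each agency must choose one campaign. One campaign does very well in large towns and badly in small ones, while another does moderately well everywhere. The retailer cares about the overall conversion rate. An agency cares about its chance of winning, which also depends on how its conversions are spread over the towns. The retailer does not know which campaigns the agencies have, and wants a rule for naming the winner under which the spread is irrelevant. How many towns can it block on before every such rule loses power?

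\subsection{Results}

We answer this question for binary outcomes without interference, with $B$ blocks of equal weight, $r$ units per agent in each block, and $k=Br$ units per agent. A design may randomize. It uses no payments or reports, and its incentives must be correct for all action spaces.

Our starting point is that an agent's winning probability must be a polynomial in its performance whose degree is at most the block size $r$ (Proposition~\ref{prop:degree}). With two agents, blocking also cannot improve on the power of the unblocked experiment (Proposition~\ref{prop:nogain}). Both facts are easy. The main work is to find which polynomials can be realized by a design, and how far a design can go beyond them when incentives are only approximately correct.

First, we determine the number of units needed to select, with probability $1-\delta$, an agent that leads $n-1$ others by $\Delta$. For $\Delta\le1/8$ and $\delta\le1/4$ it is, up to absolute constants,
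\[
k\asymp\Big(\frac1{\Delta^2}+\frac B\Delta\Big)\log\frac n\delta
\]
(Theorem~\ref{thm:size}). The first term is the usual statistical cost. The second is due to incentives.

Second, for two agents and $r\to\infty$, we characterize the local power curves that incentive-compatible designs can have in the limit (Theorem~\ref{thm:curves}). They are the monotone power curves of a Gaussian experiment that are also \emph{band-limited}, with a bandwidth set by $r$. This yields sharp constants (Theorem~\ref{thm:eff}). Measuring power by the slope of the winning probability at a tie, blocking is asymptotically free if and only if $B=o(\sqrt k)$. If $B\ge2r$, the whole experiment is worth $(1+o(1))r^2/\pi$ unblocked units per agent.

Third, we let agents gain a little by deviating. With two agents, consider the gaps $C/\sqrt k\le\Delta\le1/(72r)$, for a large absolute constant $C$. Among designs that resolve such a gap with probability $3/4$, the least possible gain from deviating is
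\[
B\,\Big(\frac{\Theta(1)}{k\Delta}\Big)^{r+1},
\]
with absolute constants (Theorem~\ref{thm:approx}). Thus the conflict between blocking and incentives is severe for matched pairs, and fades quickly as blocks grow.

We know of no earlier bounds on the cost of blocking under incentive constraints. We discuss related work, and the sources of our tools, where they become relevant.

\section{Preliminaries}

In this section we specialize the model of \cite{toulis} to blocked experiments with binary outcomes. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\subsection{Blocks, actions and outcomes}

There are $n\ge2$ agents, indexed by $i$, and $B\ge1$ blocks, indexed by $b$. In every block, each agent is assigned $r\ge1$ units. An \emph{action} is a vector $\alpha\in[0,1]^B$ of conversion rates, one for each block. Agent $i$ chooses an action $A_i$ from a finite action space $\mathcal A_i\subset[0,1]^B$, which the experimenter does not know and which need not be a product over blocks. We write $\A$ for the action profile, $\A_{-i}$ for the actions of the other agents, and $t\ones$ for the action with rate $t$ in every block.

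Given $\A$, all outcomes are independent, and a unit of agent $i$ in block $b$ has a Bernoulli outcome with mean $A_{ib}$. Let $Y$ be the array of all outcomes, and $\Yb_i$ the average of the $k$ outcomes of agent $i$. The \emph{performance} of an action is its overall conversion rate,
\[
\chi(\alpha)=\frac1B\sum_{b=1}^B\alpha_b ,
\]
and a \emph{natural action} of agent $i$ maximizes $\chi$ over $\mathcal A_i$. Performance is easy to estimate for every $B$, since $\Yb_i$ has mean $\chi(A_i)$ and variance at most $1/(4k)$.

\subsection{Incentive-compatible designs}

A \emph{design} is a map from $Y$ to a probability vector $(w_1(Y),\dots,w_n(Y))$, from which the winner is drawn. This includes every rule that selects the agent with the highest score, whether or not the scores are randomized. The utility of agent $i$ is its winning probability, $P_i(\A)=\E\,w_i(Y)$.\footnote{Recent work on incentives in experiments studies other strategic choices, such as how an experimenter divides a testing budget \cite{soumalias}, or whether an agent enters a statistical contract \cite{chugg}. Risk-taking in winner-take-all contests is a classical concern; see Hvide \cite{hvide}.}

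\begin{definition}\label{def:ic}
The \emph{manipulability} of a design is the supremum of
\[
P_i(\alpha',\A_{-i})-P_i(\alpha,\A_{-i})
\]
over all agents $i$, all $\A_{-i}$, and all $\alpha,\alpha'\in[0,1]^B$ with $\chi(\alpha)\ge\chi(\alpha')$. The design is \emph{incentive-compatible} if its manipulability is zero.
\end{definition}

Equivalently, for all action spaces, every natural action is a best response to all actions of the others. To see this, consider the action space $\{\alpha,\alpha'\}$.

\begin{definition}
A design is \emph{$(\Delta,\delta)$-accurate} if $P_i(\A)\ge1-\delta$ whenever $\chi(A_i)\ge\chi(A_j)+\Delta$ for all $j\ne i$.
\end{definition}

Our benchmark is the \emph{unblocked experiment}. The agents first commit to their actions. Each then receives $k$ units whose blocks are drawn independently and uniformly, and the agent with the most conversions wins, with ties broken at random. The total of agent $i$ is $\mathrm{Bin}(k,\chi(A_i))$, so this experiment is incentive-compatible. For two agents with performances $x$ and $y$, we write $U_k(x,y)$ for the probability that agent 1 wins it.

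\example{Example 1 -- Three natural rules}
Two rules for combining blocks appear in \cite{toulis}. The first selects the agent that wins most blocks. Let agent 2 play $(0.5,0.5,0.5)$, and let $\mathcal A_1=\{(1,0.4,0.4),(0.6,0.6,0)\}$. As $r\to\infty$, agent 1 wins with probability tending to 0 under its natural action, and to 1 under the other action. The second rule adds up the square roots of the block means. It fails in the same way when agent 2 plays $(0.3,0.3)$ and $\mathcal A_1=\{(1,0),(0.4,0.4)\}$.

Comparing the overall means $\Yb_i$ is not incentive-compatible either. Against $(1,1)$, the action $(1,0)$ always loses, whereas $(0.4,0.4)$ sometimes ties.

\section{Theory of incentive-compatible blocking}

The failures in Example 1 reflect a constraint on all designs.

\begin{proposition}\label{prop:degree}
Consider an incentive-compatible design, and fix $i$ and $\A_{-i}$. Then $P_i(\alpha,\A_{-i})=g(\chi(\alpha))$, where $g$ is a polynomial of degree at most $r$ that is nondecreasing on $[0,1]$. If $n=2$, then
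\begin{equation}\label{eq:p}
P_1(\A)=p(\chi(A_1),\chi(A_2)),
\end{equation}
where $p$ is a polynomial of degree at most $r$ in each variable. On $[0,1]^2$ it is nondecreasing in the first variable and nonincreasing in the second.
\end{proposition}

\begin{proof}
The winning probability is a polynomial of degree at most $r$ in each rate $\alpha_b$, because only $r$ outcomes depend on that rate. Let $g(t)=P_i(t\ones,\A_{-i})$. By Definition~\ref{def:ic}, $g$ is nondecreasing and $P_i(\alpha,\A_{-i})=g(\chi(\alpha))$ on $[0,1]^B$. This is then an identity of polynomials. The degree of its right side in $\alpha_1$ is $\deg g$, so $\deg g\le r$. If $n=2$, apply this to both agents, using $P_2=1-P_1$ and $p(x,y)=P_1(x\ones,y\ones)$.
\end{proof}

Conversely, a two-agent design that satisfies \eqref{eq:p} with a monotone $p$ is incentive-compatible.\footnote{Tests whose power depends on the parameter only through a given function were studied by Linnik and Palamodov under the name of \emph{verifiable functions}. Palamodov \cite{palamodov} treats the normal model by passing to complex parameters, as we do in our lower bounds. That work concerns the existence of such tests. Here they always exist, and the question is how powerful they can be.}

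\example{Example 2(a) -- Matched pairs}
Let $n=2$ and $r=1$, and suppose that the design treats the agents symmetrically, so that $p(x,y)+p(y,x)=1$. Proposition~\ref{prop:degree} forces $p(x,y)=\frac12+a(x-y)$ with $0\le a\le\frac12$. An agent that converts 60\% of customers therefore beats one that converts 50\% with probability at most $0.55$, for any number of pairs. The bound is attained by looking at one pair, chosen at random.\footnote{This lottery has the form of the ELF mechanism for forecasting competitions of Witkowski et al.\ \cite{witkowski}. They obtain consistent selection by counting lottery wins over independent events. There, a forecaster can optimize its report on each event separately, so the trade-offs studied here do not arise. That a rich set of actions can force linear rewards is a theme of Holmstr\"om and Milgrom \cite{holmstrom}.}
\medskip

Incentives also remove the variance reduction that motivates blocking.

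\begin{proposition}\label{prop:nogain}
Consider an incentive-compatible design for two agents, and actions with $\chi(\alpha)=x>y=\chi(\alpha')$. Then
\[
\tfrac12\big(P_1(\alpha,\alpha')+P_2(\alpha',\alpha)\big)\le U_k(x,y).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:p} we may take $\alpha=x\ones$ and $\alpha'=y\ones$, and by continuity we may take $0<y<x<1$. The left side is the success probability of a test between two equally likely hypotheses, $(x\ones,y\ones)$ and $(y\ones,x\ones)$. Their likelihood ratio is $\big(x(1-y)/(y(1-x))\big)^{k(\Yb_1-\Yb_2)}$. Hence the best test compares $\Yb_1$ with $\Yb_2$, and its success probability is $U_k(x,y)$.
\end{proof}

An experimenter may still have to work with blocks, for instance when each town supplies a fixed number of customers. Our first theorem gives the cost.

\begin{theorem}\label{thm:size}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $0<\Delta\le1/8$ and $0<\delta\le1/4$, and put
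\[
k_0=\Big(\frac1{\Delta^2}+\frac B\Delta\Big)\log\frac n\delta .
\]
If $k\ge Ck_0$, there is a design that is incentive-compatible and $(\Delta,\delta)$-accurate. If $k<ck_0$, there is none.
\end{theorem}

In particular, the block size must be at least of order $\Delta^{-1}\log(n/\delta)$, and additional blocks cannot make up for a shortfall.\footnote{The degree $\Delta^{-1}\log(1/\delta)$ is familiar from polynomial approximation of the sign function \cite{eremenko}. A resolution of order $1/r$ also appears when one estimates the whole \emph{distribution} of the rates $\alpha_b$ from $r$ trials each; see Tian, Kong and Valiant \cite{tian}. Here it applies to their mean, which could otherwise be compared at resolution $k^{-1/2}$.}
The design behind the theorem is explicit. Let
\[
\theta(x)=2\arcsin\sqrt x
\]
be the variance-stabilizing transformation for binary outcomes, and let $d=\lfloor r/2\rfloor$. Each agent is scored independently, as follows.
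\begin{enumerate}
\item In every block, keep a random number of the agent's $r$ units. These numbers are independent, and their first $d$ moments are those of a Poisson variable with mean $r/24$ (Lemma~\ref{lem:poisson}).
\item Count the conversions $T_i$ among the units that were kept.
\item Give the score $\phi_i=-\cos(\theta(T_i/k)+\zeta_i)$. Here $\zeta_i$ is independent noise whose density is a bell-shaped trigonometric polynomial of degree at most $d$ (Lemma~\ref{lem:kernel}).
\end{enumerate}
The first step makes the first $d$ moments of $T_i$ depend only on performance. The last step makes the law of the score depend only on these moments. The natural action then gives a stochastically largest score.\footnote{Zhang et al.\ \cite{zhang} ask for stochastically dominant scores in peer prediction. They use randomized rounding, and study the sensitivity that it costs. Their tasks are identically distributed, whereas our difficulty is that the agent controls how the blocks differ.}

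\section{Powerful blocked designs}

We now take two agents and look for sharp constants. Consider a sequence of experiments in which
\begin{equation}\label{eq:regime}
r\to\infty,\qquad r/B\to\rho\in[0,\infty].
\end{equation}
By Theorem~\ref{thm:size}, the relevant gaps are of order $1/L$, where $L=\min\{r,\sqrt k\}$. Put
\[
\tau=\lim\frac rL=\max\{1,\sqrt\rho\},\qquad v=\lim\frac{L^2}k=\min\{1,\rho\}.
\]
For $t\in(0,1)$ and $\sigma=\sqrt{t(1-t)}$, the \emph{local power curve} of an incentive-compatible design is
\[
\beta_t(z)=p\Big(t+\frac{\sigma z}{2L},\;t-\frac{\sigma z}{2L}\Big).
\]
Below, $N$ denotes a standard normal variable and $\Phi$ its distribution function.

\begin{definition}\label{def:G}
The class $\G_\rho$ consists of the nondecreasing functions $G:\R\to[0,1]$ such that
\begin{enumerate}
\item[(i)] $G(z)=\E F(z+\sqrt{2v}\,N)$ for some measurable $F:\R\to[0,1]$;
\item[(ii)] if $\tau<\infty$, then $G$ extends to an entire function with $|G(z)|\le e^{\tau|\im z|}$.
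\end{enumerate}
\end{definition}

Condition (i) is the usual restriction due to sampling noise. Condition (ii) says that $G$ contains no frequencies above $\tau$, and is the limiting form of the degree bound. The next theorem shows that there are no other restrictions.

\begin{theorem}\label{thm:curves}
Let $n=2$ and assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] Fix a sequence of incentive-compatible designs and $t\in(0,1)$. Every subsequence has a further subsequence along which $\beta_t$ converges, locally uniformly on $\mathbb C$, to a function whose restriction to $\R$ is in $\G_\rho$.
\item[(b)] For every $G\in\G_\rho$ there is a sequence of incentive-compatible designs such that $\beta_t(z)\to G(z)$ for all $t\in(0,1)$ and $z\in\R$.
\end{enumerate}
\end{theorem}

The designs in (b) are exactly incentive-compatible at every sample size, and do not depend on $t$. To construct them, we choose the polynomial $p$ first and let $w_1$ be an unbiased estimator of $p(\chi(A_1),\chi(A_2))$. The difficulty is to keep this estimator in $[0,1]$ for \emph{every} data set. We show that it acts as a Gaussian deconvolution by the observed within-block variance. In effect, an agent that lowers its variance by spreading its rates has the missing noise added back.

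\subsection{The effective number of units}

We summarize a design by the slope of its winning probability at a tie. For the unblocked experiment, $U_k(t+u/2,t-u/2)$ has slope $(1+o(1))\sqrt{k/(4\pi t(1-t))}$ at $u=0$. We invert this relation to express any slope as a number of unblocked units.

\begin{definition}
The \emph{effective number of units} of an incentive-compatible design for two agents, at level $t\in(0,1)$, is
\[
4\pi\,t(1-t)\Big(\frac{d}{du}\,p(t+u/2,\,t-u/2)\Big|_{u=0}\Big)^2 .
\]
Its supremum over incentive-compatible designs, for given $B$ and $r$, is denoted by $k^\star(t)$.
\end{definition}

\begin{theorem}\label{thm:eff}
Let $n=2$, assume \eqref{eq:regime}, and fix $t\in(0,1)$. Then
\begin{equation}\label{eq:eff}
\frac{k^\star(t)}{L^2}\to4\pi\max_{G\in\G_\rho}G'(0)^2 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $k^\star(t)\le(1+o(1))\min\{k,\,r^2/\pi\}$;
\item[(b)] $k^\star(t)/k\to1$ if and only if $\rho=\infty$, that is, $B=o(\sqrt k)$;
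\item[(c)] if $\rho\le1/2$, then $k^\star(t)=(1+o(1))\,r^2/\pi$.
\end{enumerate}
\end{theorem}

In case (c), the limiting power curve of our optimal design is the distribution function of the Fej\'er density $(1-\cos z)/(\pi z^2)$.

\example{Example 3 -- Adding towns}
Suppose that each town supplies $r=100$ customers to each agency. With 200 towns, the leading term in Theorem~\ref{thm:eff}(c) is about 3,200 units, out of 20,000. With 10,000 towns each agency treats a million customers, and the leading term is the same.

\section{Approximately incentive-compatible designs}

The degree bound rests on an exact identity, so one may ask whether it survives when agents ignore small gains. For two agents, let $\varepsilon^\star(\Delta)$ be the infimum of the manipulability over all $(\Delta,1/4)$-accurate designs. By Theorem~\ref{thm:size}, it is zero when $C\max\{1/\sqrt k,1/r\}\le\Delta\le1/8$. The next theorem covers the gaps between the two scales $1/\sqrt k$ and $1/r$.

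\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ such that, for $n=2$, all $B$ and $r$, and all $\Delta$ with $C/\sqrt k\le\Delta\le1/(72r)$,
\[
B\Big(\frac1{500\,k\Delta}\Big)^{r+1}\le\varepsilon^\star(\Delta)\le B\Big(\frac C{k\Delta}\Big)^{r+1}.
\]
\end{theorem}

The exponent has a simple source. If an agent's rates are drawn independently from some distribution, the data reveal only its first $r$ moments. The agent can alter moment $r+1$ unnoticed, and each of the $B$ blocks contributes to the effect.\footnote{Pairs of distributions with matching moments are a standard tool for lower bounds in estimation; see Lepski, Nemirovski and Spokoiny \cite{lepski}.}

\example{Example 2(b) -- Matched pairs and slightly larger blocks}
Fix $r$, let $k\to\infty$, and take $\Delta=C/\sqrt k$. Then $\varepsilon^\star(\Delta)$ is of order $k^{-(r-1)/2}$, with constants that depend on $r$. In any matched-pair design of this accuracy, there are action spaces in which an agent gains a constant amount of winning probability by deviating from a natural action. With two units per agent in each block, the gain can be reduced to order $k^{-1/2}$. With three units it can be reduced to order $k^{-1}$.

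\section{Conclusion}

When agents can trade off binary outcomes between blocks, the number of blocks matters for incentives. Incentive compatibility limits the degree of the winning probability to the block size. With two agents and large blocks, this limit costs nothing asymptotically if blocks are much larger than they are numerous. Once there are twice as many blocks as units per agent in a block, further blocks add no local power to first order.

An experimenter who needs exact incentives should therefore keep $B$ well below $\sqrt k$, or draw the units at random after the agents have committed. An experimenter who can tolerate a small incentive to deviate may block much more finely, but should give each agent at least two units in a block.

\section*{Appendix}
\appendix

\section{Auxiliary results}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] If $f$ is entire of exponential type at most $a$ and $|f|\le1$ on $\R$, then $|f(z)|\le e^{a|\im z|}$ on $\mathbb C$ and $|f^{(j)}|\le a^j$ on $\R$ \cite{boas}. This applies to trigonometric polynomials of degree at most $a$. In particular, a polynomial $q$ of degree at most $r$ satisfies $|q'(0)|\le(r/\ell)\max_{[-\ell,\ell]}|q|$.
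\item[(F2)] If $f$ is entire of exponential type at most $a$ and integrable on $\R$, then $\int f=(2\pi/a)\sum_{j\in\mathbb Z}f(2\pi j/a)$, by Poisson summation. If also $f\ge0$, then $f(0)\le(a/2\pi)\int f$.
\item[(F3)] There is an absolute constant $\omega\in(0,1)$ with the following property. If a polynomial $f$ satisfies $|f|\le M$ on the unit disc and $|f|\le\eta$ on $[-1,0]$, where $\eta\le1\le M$, then $|f(1/2)|\le\eta^\omega M$. This is the two-constants theorem for the slit disc \cite{ransford}.
\item[(F4)] If statistical experiments converge to a dominated experiment, then every pointwise limit of power functions of tests is a power function in the limit experiment \cite[Theorem 15.1]{vaart}.
\end{enumerate}
The function $\theta$ is analytic on $\Omega=\{|z-1/2|<1/2\}$ and real on $(0,1)$, with $\theta'(t)=1/\sqrt{t(1-t)}\ge2$.

\begin{lemma}\label{lem:growth}
Let $g$ and $p$ be as in Proposition~\ref{prop:degree}. For $z\in\Omega$, put
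\[
E_1(z)=e^{r|\im\theta(z)|},\qquad E_2(z)=\exp\Big(\frac{k(\im z)^2}{2\re z\,(1-\re z)}\Big).
\]
For $j=1,2$, both $|g(z)|$ and $|1-g(z)|$ are at most $E_j(z)$, and $|p(z,z')|\le E_j(z)E_j(z')$.
\end{lemma}

\begin{proof}
The function $u\mapsto g(\sin^2(u/2))$ is a trigonometric polynomial of degree at most $r$, bounded by 1. So (F1) gives the first bound. Next, $g(t)=\sum_{y\in\{0,1\}^k}a_yt^{|y|}(1-t)^{k-|y|}$ with $a_y\in[0,1]$, where $|y|$ is the number of ones in $y$. Hence $|g(z)|\le(|z|+|1-z|)^k\le E_2(z)$. The same arguments apply to $1-g$, and to each variable of $p$ in turn.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $d=\lfloor r/2\rfloor$ and $\lambda=r/24$. There is a probability distribution on $\{0,\dots,r\}$ whose first $d$ moments are those of $\mathrm{Pois}(\lambda)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the Poisson mass function, and let $\ell_0,\dots,\ell_d$ be the Lagrange basis polynomials for the nodes $0,\dots,d$. Put
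\[
q(j)=\mu(j)+\sum_{x>r}\mu(x)\ell_j(x)\quad(0\le j\le d),\qquad q(j)=\mu(j)\quad(d<j\le r).
\]
By interpolation, $q$ and $\mu$ give the same integral to every polynomial of degree at most $d$, including the constant 1. It remains to check that $q\ge0$.

For $x>r$ we have $|\ell_j(x)|=\binom xj\binom{x-j-1}{d-j}\le\binom xj2^{x-j}$ and $\mu(x)\binom xj=\mu(j)\lambda^{x-j}/(x-j)!$. With $y=x-j>r/2$,
\[
\sum_{x>r}\mu(x)|\ell_j(x)|\le\mu(j)\sum_{y>r/2}\Big(\frac{2e\lambda}y\Big)^y\le\mu(j)\sum_{y\ge1}\Big(\frac e6\Big)^y\le\mu(j).\qedhere
\]
\end{proof}

The next construction uses Jackson-type kernels, which are standard in monotone approximation; compare \cite{lorentz}.

\begin{lemma}\label{lem:kernel}
Let $0<a\le1$ and $0<\gamma\le1/2$. There is an even trigonometric polynomial $\kappa$ of degree at most $Ca^{-1}\log(1/\gamma)$ that is a probability density on $[-\pi,\pi]$, is nonincreasing on $[0,\pi]$, and has mass at most $\gamma$ outside $[-a,a]$.
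\end{lemma}

\begin{proof}
Let $\ell=\lceil40/a\rceil$, let $m\ge2$ be an integer, and put
\[
J(u)=\Big(\frac{\sin(\ell u/2)}{\ell\sin(u/2)}\Big)^{2m},\qquad\kappa_0(s)=\int_s^\pi J(u)\sin u\,du .
\]
Then $\kappa_0$ is an even trigonometric polynomial of degree at most $m\ell$. It is nonnegative and nonincreasing on $[0,\pi]$. We have $J(u)\le(\pi/(\ell u))^{2m}$ on $(0,\pi]$ and $J(u)\ge(2/\pi)^{2m}$ on $(0,1/\ell]$. Therefore
\[
\int_a^\pi\kappa_0\le\int_a^\pi u^2J(u)\,du\le a^3\Big(\frac\pi{40}\Big)^{2m},\qquad
\int_0^\pi\kappa_0=\int_0^\pi uJ(u)\sin u\,du\ge\frac c{\ell^3}\Big(\frac2\pi\Big)^{2m}.
\]
The ratio is at most $C8^{-2m}$. Take $m$ of order $\log(1/\gamma)$ and normalize $\kappa_0$.
\end{proof}

The last lemma controls unbiased estimators of polynomials in $\chi$, uniformly over the data. Fix one agent, with action $\alpha$ and sample mean $\Yb$. Let $s_b$ be its sample mean in block $b$, and let
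\begin{equation}\label{eq:V}
V=\frac1B\sum_bs_b(1-s_b)\le\Yb(1-\Yb).
\end{equation}
For $j\le r$, let $m_{bj}$ be the average, over all sets of $j$ distinct units of the agent in block $b$, of the product of their outcomes. Then
\begin{equation}\label{eq:M}
M_b(u)=\sum_{j=0}^rm_{bj}\frac{u^j}{j!}\qquad\text{satisfies}\qquad\E M_b(u)=\sum_{j=0}^r\frac{(\alpha_bu)^j}{j!}.
\end{equation}
We write $[z^j]f$ for the coefficient of $z^j$ in $f$.

\begin{lemma}\label{lem:unbiased}
There are real statistics $c_0=1,c_1,\dots,c_r$ of the agent's outcomes such that:
\begin{enumerate}
\item[(a)] $\E\sum_jc_jq^{(j)}(\Yb)=q(\chi(\alpha))$ for every $\alpha$ and every polynomial $q$ of degree at most $r$;
\item[(b)] $|c_j|\le(C/(jk))^{j/2}$ for all $1\le j\le r$ and all data;
\item[(c)] for fixed $j$, $k^{j/2}c_j-[z^j]e^{-Vz^2/2}\to0$ as $r\to\infty$, uniformly in $B$ and in the data.
\end{enumerate}
\end{lemma}

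\begin{proof}
Let $y_1,\dots,y_r$ be the outcomes in block $b$, and let $(r)_j=r(r-1)\cdots(r-j+1)$. Define
\[
e_{bj}=[z^j]\prod_{l=1}^r\big(1+(y_l-s_b)z\big),\qquad R_b(u)=\sum_{j=0}^r\frac{e_{bj}}{(r)_j}u^j,\qquad c_j=[z^j]\prod_{b=1}^BR_b(z/B).
\]
Note that $e_{b0}=1$ and $e_{b1}=0$.

(a) Writing $y_l=s_b+(y_l-s_b)$ and expanding gives $m_{bj}=\sum_{l\le j}\binom jls_b^{j-l}e_{bl}/\binom rl$. This says that $M_b(u)\equiv e^{s_bu}R_b(u)$ modulo $u^{r+1}$. By \eqref{eq:M} and the independence of the blocks,
\[
\E\Big[e^{z\Yb}\sum_jc_jz^j\Big]\equiv e^{z\chi(\alpha)}\pmod{z^{r+1}}.
\]
Comparing the coefficients of $z^m$ proves (a) for $q(x)=x^m$, $m\le r$.

(b) We bound $e_{bj}$ by Cauchy's estimate, as is usual for Krawtchouk expansions \cite{roos}. We have $|1+u|\le\exp(\re u+|u|^2/2)$, $\sum_l(y_l-s_b)=0$ and $\sum_l(y_l-s_b)^2\le r/4$. So the product defining $e_{bj}$ has modulus at most $e^{r|z|^2/8}$. Taking $|z|^2=4j/r$ gives $|e_{bj}|\le(er/(4j))^{j/2}$. Since $(r)_j\ge(r/e)^j$,
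\begin{equation}\label{eq:coef}
\big|[u^j]R_b\big|\le\Big(\frac{e^3}{4jr}\Big)^{j/2}.
\end{equation}
For all $x\ge0$ we have $1+\sum_{j\ge2}(x/j)^{j/2}\le e^{Cx}$. Indeed, the sum is at most $Cx$ when $x\le1$, and in general $(x/j)^{j/2}\le2^{-j}e^{2x/e}$. Hence $|R_b(u)|\le e^{C|u|^2/r}$, and $|\prod_bR_b(z/B)|\le e^{C|z|^2/k}$. Cauchy's estimate on $|z|^2=jk$ proves (b).

(c) Uniformly in the data and for bounded $z$,
\[
\prod_l\big(1+(y_l-s_b)z/\sqrt r\big)=\exp\big(-s_b(1-s_b)z^2/2+O(r^{-1/2})\big).
\]
The $j$th coefficient of $R_b(\sqrt r\,z)$ is the $j$th coefficient of this product, multiplied by $r^j/(r)_j\to1$. By \eqref{eq:coef} and dominated convergence,
\[
R_b(\sqrt r\,z)\,e^{s_b(1-s_b)z^2/2}-1\to0,
\]
uniformly in the data and for bounded $z$. This function vanishes to second order at $0$, so by the Schwarz lemma it is $o(1)|z|^2$. Replace $z$ by $z/\sqrt B$ and multiply over the blocks. Since $\sqrt{r/B}=\sqrt k/B$, we get
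\[
\prod_bR_b(\sqrt k\,z/B)=e^{-Vz^2/2}\prod_b\big(1+o(1)/B\big)=e^{-Vz^2/2}+o(1).
\]
Taking coefficients proves (c).
\end{proof}

\section{Proofs}

\subsection*{Theorem~\ref{thm:size}: the number of units}

\begin{proof}
\emph{Necessity.} Consider a design that is incentive-compatible and $(\Delta,\delta)$-accurate. When all agents play $\frac12\ones$, some agent $i$ wins with probability at most $1/n$. Let $g(t)$ be its winning probability when it alone switches to $t\ones$. Then
\[
g\le1/n\ \text{ on }[0,\tfrac12],\qquad1-g\le\delta\ \text{ on }[\tfrac12+\Delta,1].
\]
On the disc $|z-\frac12|\le\frac38$ we have $|\im\theta(z)|\le C|\im z|$. There, Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:disc}
|g(z)|,\ |1-g(z)|\le\exp\big(C\min\{r|\im z|,\,k(\im z)^2\}\big).
\end{equation}
Put $L=\min\{r,\sqrt k\}$ and $M=\min\{r\Delta,k\Delta^2\}$. Cauchy's estimate on discs of radius $1/(4L)$ gives $|g'|\le CL$ on $[\frac12,\frac58]$. Since $g(\frac12+\Delta)-g(\frac12)\ge\frac14$, we get $L\Delta\ge c$, and so $M\ge c$.

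Now apply (F3) to the polynomials $g(\frac12+2\Delta z)$ and $1-g(\frac12+\Delta-2\Delta z)$. By \eqref{eq:disc}, both are bounded by $e^{CM}$ on the unit disc. We obtain
\[
\tfrac34\le g(\tfrac12+\Delta)\le n^{-\omega}e^{CM},\qquad\tfrac12\le1-g(\tfrac12)\le\delta^\omega e^{CM}.
\]
Multiplying these and using $M\ge c$ gives $\log(n/\delta)\le CM$. Thus $k\ge c\Delta^{-2}\log(n/\delta)$ and $k=Br\ge cB\Delta^{-1}\log(n/\delta)$.

\medskip\noindent
\emph{Sufficiency.} Suppose that $k\ge Ck_0$ with $C$ large. Then $r\Delta$ and $k\Delta^2$ are both at least $C\log(n/\delta)$. Take $\kappa$ from Lemma~\ref{lem:kernel} with $a=\Delta/50$ and $\gamma=\delta/(2n)$. Its degree is at most $d=\lfloor r/2\rfloor$.

Independently of each other and of the data, draw $K_{ib}$ from the distribution of Lemma~\ref{lem:poisson} and $\zeta_i$ from $\kappa$. Let $T_{ib}$ count the conversions among the first $K_{ib}$ units of agent $i$ in block $b$, and let $T_i=\sum_bT_{ib}\in[0,k]$. The winner is the agent with the highest score $\phi_i=-\cos(\theta(T_i/k)+\zeta_i)$. The scores are independent and have continuous distributions.

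We first check incentives. For $j\le d$, the factorial moments satisfy
\[
\E(T_{ib})_j=A_{ib}^j\,\E(K_{ib})_j=(\lambda A_{ib})^j,
\]
as for $\mathrm{Pois}(\lambda A_{ib})$. By independence, the first $d$ moments of $T_i$ are those of a Poisson variable with mean $\Lambda_i=k\chi(A_i)/24$. For $s\in[0,\pi]$,
\[
\Pr(\phi_i\le-\cos s\mid T_i)=H_s(\theta(T_i/k)),\qquad H_s(u)=\int_{-s}^s\kappa(y-u)\,dy .
\]
The function $H_s$ is an even trigonometric polynomial of degree at most $d$. Since $\cos\theta(x)=1-2x$, the conditional probability is a polynomial of degree at most $d$ in $T_i$. So the law of $\phi_i$ depends only on $\chi(A_i)$.

For $u\in[0,\pi]$ we have $H_s'(u)=\kappa(s+u)-\kappa(s-u)\le0$, because $\min\{s+u,2\pi-s-u\}\ge|s-u|$. Under the action $t\ones$, the count $T_i$ is stochastically nondecreasing in $t$. Hence $\phi_i$ is stochastically nondecreasing in $\chi(A_i)$, and the design is incentive-compatible.

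We next check accuracy. Let $m=\lceil\log(2n/\delta)\rceil$, so that $2m\le d$. A Poisson variable $X$ with mean $\Lambda\le k$ satisfies $\E e^{u(X-\Lambda)}\le e^{ku^2}$ for $|u|\le1$. Using $x^{2m}\le(2m)!\,u^{-2m}\cosh(ux)$ with $u=\sqrt{m/k}$, we get $\E(X-\Lambda)^{2m}\le(4emk)^m$. The same bound holds for $T_i$, and so
\[
\Pr\big(|T_i-\Lambda_i|>k\Delta/96\big)\le\Big(\frac{4e\,96^2\,m}{k\Delta^2}\Big)^m\le e^{-m}\le\frac\delta{2n}.
\]
With probability at least $1-\delta$, every agent has $|T_i-\Lambda_i|\le k\Delta/96$ and $|\zeta_i|\le\Delta/50$. On this event, an agent that leads by $\Delta$ in performance leads by at least $\Delta/48$ in $T_i/k$, and by at least $\Delta/24$ in $\theta(T_i/k)$. Since $\arccos(-\phi_i)$ is within $|\zeta_i|$ of $\theta(T_i/k)$, that agent wins.
\end{proof}

\subsection*{Theorem~\ref{thm:curves}: the limiting power curves}

\begin{proof}[Proof of (a)]
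If $\rho<\infty$, the first bound of Lemma~\ref{lem:growth} and $\theta'(t)=1/\sigma$ give
\[
|\beta_t(z)|\le\exp\big((\tau+o(1))|\im z|\big),
\]
uniformly for bounded $z$. If $\rho=\infty$, then eventually $L=\sqrt k$, and the second bound shows that $\beta_t$ is locally bounded. By Montel's theorem, we can pass to a subsequence that converges locally uniformly to an entire function $G$. On $\R$ this function is nondecreasing with values in $[0,1]$, and it satisfies condition (ii) of Definition~\ref{def:G}.

If $v=0$, condition (i) holds with $F=G$. Let $v>0$. The function $\beta_t$ is the power of the test $w_1$ when the data are $k$ Bernoulli variables with mean $t+\sigma z/(2L)$ and $k$ with mean $t-\sigma z/(2L)$. These experiments are locally asymptotically normal in $z$, with information $k/(2L^2)\to1/(2v)$. They therefore converge to the experiment of observing $z+\sqrt{2v}\,N$, and (F4) gives condition (i).
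\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1 -- Making room.} Every $G\in\G_\rho$ is a locally uniform limit on $\R$ of functions $G_0\in\G_\rho$ of exponential type strictly below $\tau$. If $\tau<\infty$, take $G_0(z)=G(\gamma z)$ with $\gamma\uparrow1$. This is a Gaussian smoothing of $F(\gamma\,\cdot)$ with variance $2v/\gamma^2\ge2v$, so it satisfies (i). If $\tau=\infty$, convolve $G$ with Fej\'er densities of increasing bandwidth.

Fix such a $G_0$, together with a function $F_0$ that represents it as in (i). Fix numbers $0<\tau_0<\tau_1<\tau_2<\tau$ with $|G_0(z)|\le e^{\tau_0|\im z|}$. By (F1), $|G_0^{(j)}|\le\tau_0^j$ on $\R$. Also fix $\eta\in(0,1/4)$, an integer $J\ge0$, and a real polynomial $h$ with
\[
h'(x)=2\sum_{j=0}^J\binom{2j}j4^{-j}(2x-1)^{2j}.
\]
This is a partial sum of a series with nonnegative terms for $\theta'(x)$. Hence
\begin{equation}\label{eq:h}
h'>0\quad\text{and}\quad x(1-x)h'(x)^2\le1\quad\text{on }[0,1],
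\end{equation}
and $h'\to\theta'$ locally uniformly on $(0,1)$ as $J\to\infty$. In Steps 2--4, constants may depend on these choices, but not on $B$, $r$ or the data.

\medskip\noindent
\emph{Step 2 -- A polynomial of admissible degree.} Put
\[
\Psi(x,y)=G_0\big(L(h(x)-h(y))\big),\qquad D=\lceil\tau_2L\rceil .
\]
Eventually $D\le r$. Let $x(u)=\sin^2(u/2)$ and $H=h\circ x$. By \eqref{eq:h}, $|H'|\le1$ on $\R$. Since $H$ is periodic and entire, there is $a>0$ such that $|H'|\le\tau_1/\tau_0$ on the strip $|\im u|\le a$. For $u_1,u_2$ in this strip, the function $f(u_1,u_2)=\Psi(x(u_1),x(u_2))$ satisfies
\[
|f(u_1,u_2)|\le\exp\big(\tau_1L(|\im u_1|+|\im u_2|)\big).
\]
Consider its Fourier coefficient of index $(j_1,j_2)$, and let $m=\max\{|j_1|,|j_2|\}$. Shifting the contour by $a$ in the variable with the larger index bounds this coefficient by $e^{-a(m-\tau_1L)}$. For $m>D$, this is at most $e^{-a'm}$, where $a'=a(1-\tau_1/\tau_2)$.

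The function $f$ is real on $\R^2$ and even in each variable. So its partial Fourier sum over $m\le D$ equals $Q(x(u_1),x(u_2))$, for a real polynomial $Q$ of degree at most $D$ in each variable. When $|\im u_1|,|\im u_2|\le a'/4$, the remainder is at most $\sum_{m>D}8me^{-a'm/2}$. The image of this strip under $x$ contains the closed complex neighborhood $U$ of $[0,1]$ of some radius $a_0>0$. Thus
\begin{equation}\label{eq:close}
|Q-\Psi|\le Ce^{-cL}\quad\text{on }U\times U .
\end{equation}
By Cauchy's estimate, every fixed derivative of $Q-\Psi$ tends to zero uniformly on $[0,1]^2$.

On $U\times U$ we also have $|Q(x,y)|\le C\exp(CL(|\im x|+|\im y|))$. Cauchy's estimate with radii $a_0j/D$ and $a_0l/D$ gives
\begin{equation}\label{eq:deriv}
|\partial_x^j\partial_y^lQ|\le C(CL)^{j+l}\quad\text{on }[0,1]^2,\qquad0\le j,l\le D .
\end{equation}

\medskip\noindent
\emph{Step 3 -- Its unbiased estimator.} Let $c_{ij}$ and $V_i$ be the statistics of Lemma~\ref{lem:unbiased} and \eqref{eq:V} for agent $i$. Put
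\[
\widehat Q=\sum_{j,l\le D}c_{1j}\,c_{2l}\;\partial_x^j\partial_y^lQ(\Yb_1,\Yb_2).
\]
By Lemma~\ref{lem:unbiased}(a) and the independence of the two agents' outcomes, $\E\widehat Q=Q(\chi(A_1),\chi(A_2))$. We claim that, uniformly over all data,
\begin{equation}\label{eq:range}
-o(1)\le\widehat Q\le1+o(1).
\end{equation}

By Lemma~\ref{lem:unbiased}(b), \eqref{eq:deriv} and $L\le\sqrt k$, term $(j,l)$ has modulus at most $C(C/\sqrt j)^j(C/\sqrt l)^l$, where a factor with exponent zero is 1. These bounds are summable. Let $Z=L(h(\Yb_1)-h(\Yb_2))$. For fixed $j$ and $l$, the chain rule and \eqref{eq:close} give
\[
L^{-j-l}\,\partial_x^j\partial_y^lQ(\Yb_1,\Yb_2)=h'(\Yb_1)^j\,(-h'(\Yb_2))^l\,G_0^{(j+l)}(Z)+o(1).
\]
Lemma~\ref{lem:unbiased}(c) gives $L^jc_{ij}=[z^j]e^{-vV_iz^2/2}+o(1)$. Both errors are uniform in the data. The products of the main terms also have summable bounds, since $h'$ is bounded and $|G_0^{(j)}|\le\tau_0^j$. Summing over $j$ and $l$, we find $\widehat Q=K_s(Z)+o(1)$ uniformly, where
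\[
K_s=\sum_{m\ge0}\frac{(-s/2)^m}{m!}\,G_0^{(2m)},\qquad s=v\big(V_1h'(\Yb_1)^2+V_2h'(\Yb_2)^2\big).
\]
By \eqref{eq:V} and \eqref{eq:h}, $0\le s\le2v$ for all data.

It remains to show that $0\le K_s\le1$ for each $s\in[0,2v]$. For $s=0$ this is clear, so let $s>0$. The function $K_s$ is bounded and continuous. By Taylor expansion, with absolutely convergent sums,
\[
\E K_s(z+\sqrt s\,N)=\sum_{m,l\ge0}\frac{(-s/2)^m(s/2)^l}{m!\,l!}\,G_0^{(2m+2l)}(z)=G_0(z).
\]
The function $z\mapsto\E F_0(z+\sqrt{2v-s}\,N)$ takes values in $[0,1]$ and has the same Gaussian smoothing. Convolution with a Gaussian density is injective on $L^\infty(\R)$. So the two functions agree almost everywhere, and $0\le K_s\le1$ by continuity. This proves \eqref{eq:range}.

\medskip\noindent
\emph{Step 4 -- The design.} Let
\[
w_1=(1-4\eta)\widehat Q+\eta(2+\Yb_1-\Yb_2),\qquad w_2=1-w_1 .
\]
By \eqref{eq:range}, eventually $0\le w_1\le1$ for all data. This design satisfies \eqref{eq:p} with
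\[
p(x,y)=(1-4\eta)Q(x,y)+\eta(2+x-y).
\]
On $[0,1]^2$ we have $\partial_x\Psi\ge0\ge\partial_y\Psi$. Hence $\partial_xp\ge\eta-o(1)$ and $\partial_yp\le-\eta+o(1)$ there, and the design is eventually incentive-compatible. Its local power curves satisfy
\[
\beta_t(z)\to(1-4\eta)\,G_0(\sigma h'(t)z)+2\eta,
\]
locally uniformly in $(t,z)\in(0,1)\times\R$. As $G_0\to G$, $J\to\infty$ and $\eta\to0$, the right side tends to $G(z)$ locally uniformly. A diagonal choice of $(G_0,J,\eta)$ completes the proof, with a fair coin used for the finitely many initial experiments.
\end{proof}

\subsection*{Theorem~\ref{thm:eff}: the effective number of units}

\begin{proof}
The effective number of units equals $4\pi L^2\beta_t'(0)^2$. Locally uniform convergence on $\mathbb C$ implies convergence of derivatives. Applying Theorem~\ref{thm:curves}(a) to nearly optimal designs shows that $\limsup k^\star(t)/L^2=4\pi G'(0)^2$ for some $G\in\G_\rho$. Parts (a) and (b) together show that $\liminf k^\star(t)/L^2\ge4\pi G'(0)^2$ for every $G\in\G_\rho$. This proves \eqref{eq:eff}, including the attainment of the maximum.

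\medskip\noindent
(a) Let $G\in\G_\rho$. If $\tau<\infty$, then $G'$ is nonnegative, has integral at most 1, and has exponential type at most $\tau$. By (F2),
\begin{equation}\label{eq:band}
G'(0)\le\frac\tau{2\pi}.
\end{equation}
This gives $k^\star(t)\le(1+o(1))r^2/\pi$ when $\rho<\infty$. If $v>0$, then
\begin{equation}\label{eq:noise}
G'(0)=\frac{\E[N F(\sqrt{2v}\,N)]}{\sqrt{2v}}\le\frac{\E\max\{N,0\}}{\sqrt{2v}}=\frac1{\sqrt{4\pi v}} .
\end{equation}
This gives $k^\star(t)\le(1+o(1))k$ when $\rho>0$. Since $r^2/k\to\rho$, the bound that we have for $\rho=0$ or $\rho=\infty$ is eventually the smaller of the two.

\medskip\noindent
(b) Equality holds in \eqref{eq:noise} only when $F$ is almost everywhere the indicator of $(0,\infty)$, that is, when $G(z)=\Phi(z/\sqrt{2v})$. This function belongs to $\G_\infty$. It is not of exponential type, so it does not belong to $\G_\rho$ for $0<\rho<\infty$. Since the maximum in \eqref{eq:eff} is attained, (b) follows for $\rho>0$. For $\rho=0$, part (a) gives $k^\star(t)/k\to0$.

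\medskip\noindent
(c) Here $\tau=1$, $v\le1/2$, and eventually $L=r$. Let
\[
G(z)=\frac12+\frac1\pi\int_0^1(1-\xi)\frac{\sin\xi z}\xi\,d\xi,\qquad
F(z)=\frac12+\frac1\pi\int_0^1(1-\xi)e^{v\xi^2}\frac{\sin\xi z}\xi\,d\xi .
\]
Then $G'(z)=(1-\cos z)/(\pi z^2)$. So $G$ is a distribution function of exponential type 1, and it attains equality in \eqref{eq:band}. Also $G(z)=\E F(z+\sqrt{2v}\,N)$, because $\E\sin\xi(z+\sqrt{2v}\,N)=e^{-v\xi^2}\sin\xi z$. We need only check that $0\le F\le1$. Since $F(-z)=1-F(z)$, it suffices to consider $z>0$.

We have
\[
\pi(F(z)-G(z))=\sum_{j\ge1}\frac{v^j}{j!}\int_0^1\xi^{2j-1}(1-\xi)\sin\xi z\,d\xi .
\]
Each function $\xi^{2j-1}(1-\xi)$ vanishes at 0 and 1, has integral at most $1/6$, and has total variation at most $1/2$. Since $e^v-1\le3/4$, a direct bound and an integration by parts give
\[
\pi|F(z)-G(z)|\le\min\Big\{\frac18,\frac3{8z}\Big\}.
\]
On the other hand, for $z\ge4$,
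\[
\pi(1-G(z))=\int_z^\infty\frac{1-\cos u}{u^2}\,du\ge\frac1z-\frac2{z^2}\ge\frac1{2z}.
\]
By monotonicity, $\pi(1-G(z))\ge1/8$ for $z\le4$. Thus $|F-G|\le1-G\le G$ on $(0,\infty)$, and so $0\le F\le1$.
\end{proof}

\subsection*{Theorem~\ref{thm:approx}: the least manipulability}

Throughout this proof, $m=r+1$.

\begin{proof}[Proof of the lower bound]
We use only $k^{-1/2}\le\Delta\le1/(72r)$. Consider a $(\Delta,1/4)$-accurate design with manipulability $\varepsilon$. Put $f(\alpha)=P_1(\alpha,\frac12\ones)$ and $g(t)=f(t\ones)$. Then
\begin{equation}\label{eq:fg}
|f(\alpha)-g(\chi(\alpha))|\le\varepsilon,\qquad g\le\tfrac14\text{ on }[0,\tfrac12-\Delta],\qquad g\ge\tfrac34\text{ on }[\tfrac12+\Delta,1].
\end{equation}

Let $a=1/(2m)$ and $K\sim\mathrm{Bin}(m,1/2)$. Let $X^+$ and $X^-$ be distributed as $a(K-m/2)$, conditioned on $K$ being even and odd, respectively. Let $X^0$ be a sum of $m$ independent uniform variables on $[-a/2,a/2]$. The integral formula for an $m$th difference gives, for every smooth $q$,
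\begin{equation}\label{eq:diff}
\E q(X^+)-\E q(X^-)=2\,(-a/2)^m\,\E q^{(m)}(X^0).
\end{equation}
In particular, $X^+$ and $X^-$ have the same first $r$ moments. All three variables lie in $[-\frac14,\frac14]$, have mean zero, and have variance at most $a^2m/2=1/(8m)$.

Take independent copies $X_b^\pm$, and fix $t\in[\frac14,\frac34]$. Since $f$ has degree at most $r$ in each variable, its expectation is the same at the two random actions $(t+X_b^+)_b$ and $(t+X_b^-)_b$. By \eqref{eq:fg},
\begin{equation}\label{eq:two}
\Big|\E g\Big(t+\frac1B\sum_bX_b^+\Big)-\E g\Big(t+\frac1B\sum_bX_b^-\Big)\Big|\le2\varepsilon .
\end{equation}
Let $I$ be uniform on $\{1,\dots,B\}$, with all variables independent, and put
\[
W=\frac1B\Big(\sum_{b<I}X_b^++X^0+\sum_{b>I}X_b^-\Big),\qquad\tilde g(t)=\E g(t+W).
\]
In \eqref{eq:two}, exchange $X_b^-$ for $X_b^+$ one block at a time, and apply \eqref{eq:diff} to each exchange. The left side becomes exactly $2B(a/(2B))^m|\tilde g^{(m)}(t)|$. Since $2B/a=4mB\le8k$,
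\begin{equation}\label{eq:smooth}
|\tilde g^{(m)}|\le\frac\varepsilon B\,(8k)^m\quad\text{on }[\tfrac14,\tfrac34].
\end{equation}

On this interval $0\le\tilde g\le1$. Moreover $\E W^2\le1/(8mB)\le1/(8k)$, so $\Pr(|W|>\Delta)\le1/8$. By \eqref{eq:fg}, $\tilde g(\frac12-2\Delta)\le\frac38$ and $\tilde g(\frac12+2\Delta)\ge\frac58$. Hence $\tilde g'(t_0)\ge1/(16\Delta)$ at some point with $|t_0-\frac12|\le2\Delta$.

Let $\ell=16r\Delta$. Since $18r\Delta\le\frac14$, the interval $[t_0-\ell,t_0+\ell]$ lies in $[\frac14,\frac34]$. By \eqref{eq:smooth}, the Taylor polynomial of degree $r$ of $\tilde g-\frac12$ at $t_0$ is bounded there by $\frac12+R$, where
\[
R=\frac\varepsilon B\,\frac{(8k\ell)^m}{m!}\le\frac\varepsilon B\,(128e\,k\Delta)^m .
\]
By (F1), $1/(16\Delta)\le(r/\ell)(\frac12+R)$, and so $R\ge\frac12$. Since $m\ge2$ and $128e\sqrt2<500$, we conclude that $\varepsilon\ge B(500k\Delta)^{-m}$.
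\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\zeta$ have the density $\kappa$ of Lemma~\ref{lem:kernel}, with $a=\Delta$ and $\gamma=1/12$. Its degree $D$ is at most $C/\Delta$. Define
\[
\psi(u)=\frac12+\frac38\,\E\operatorname{sign}\sin(u+\zeta)=\sum_{|j|\le D}a_je^{\ii ju}.
\]
Then $\frac18\le\psi\le\frac78$, $\psi(-u)=1-\psi(u)$, and $|a_j|\le1/|j|$ for $j\ne0$. On $[-1,1]$ we have $\psi'(u)=\frac34(\kappa(u)-\kappa(\pi-|u|))\ge0$. Also $\psi(\Delta)\ge\frac12+\frac38\cdot\frac56=\frac{13}{16}$.

By taking the constant in the theorem large, we may assume that $D^2/k$ is below any prescribed absolute constant. We may also assume that $D\le B$, since $D/B\le Cr\Delta/(k\Delta^2)$.

Let $M_{ib}$ be the polynomial \eqref{eq:M} for agent $i$ and block $b$. Put
\[
S_i(j)=\prod_{b=1}^BM_{ib}(\ii j/B),\qquad w_1=\sum_{|j|\le D}a_jS_1(j)S_2(-j),\qquad w_2=1-w_1 .
\]
The number $w_1$ is real, by conjugate symmetry. We first show that it lies in $[0,1]$.

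Coupling sampling with and without replacement gives $|m_{bl}-s_b^l|\le\binom l2/r$ for $l\le r$. This also holds for $l>r$ with $m_{bl}=0$, because the right side is then at least 1. Hence $|M_b(u)-e^{s_bu}|\le|u|^2e^{|u|}/(2r)$. For $u=\ii j/B$ we have $|u|\le1$ and $|e^{s_bu}|=1$, and so
\[
|S_i(j)-e^{\ii j\Yb_i}|\le\exp\big(ej^2/(2k)\big)-1\le Cj^2/k .
\]
It follows that $|w_1-\psi(\Yb_1-\Yb_2)|\le CD^2/k\le\frac18$ for all data. Thus $w$ is a design.

We next compute its winning probability. Put
\[
\gamma_j=\frac B{m!}\Big(\frac{|j|}B\Big)^m\le\frac{j^2}k\le1\qquad(|j|\le D).
\]
By \eqref{eq:M}, $\E M_{ib}(\ii j/B)$ differs from $e^{\ii jA_{ib}/B}$ by at most $\gamma_j/B$. By independence, $|\E S_i(j)-e^{\ii j\chi(A_i)}|\le e^{\gamma_j}-1\le2\gamma_j$. Since $\gamma_j/|j|$ increases with $|j|$, for every $\A$,
\[
\big|P_1(\A)-\psi(\chi(A_1)-\chi(A_2))\big|\le C\sum_{j=1}^D\frac{\gamma_j}j\le C\gamma_D .
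\]
The right side is at most $CD^2/k\le\frac1{16}$, so the design is $(\Delta,1/4)$-accurate. Since $\psi$ is nondecreasing on $[-1,1]$, its manipulability is at most
\[
2C\gamma_D\le2CB\Big(\frac{eD}k\Big)^m\le B\Big(\frac{C'}{k\Delta}\Big)^{r+1},
\]
for an absolute constant $C'$.
\end{proof}

\section{Discussion}

The theorems extend to outcomes in $[0,1]$, where an action specifies an arbitrary distribution in each block and performance is the overall mean. For the constructions, first replace each outcome $y$ by an independent Bernoulli variable with mean $y$. The impossibility results carry over because Bernoulli actions remain available. The proof of Proposition~\ref{prop:degree} also applies to blocks with unequal sizes and positive weights, and bounds the degree by the agent's number of units in its smallest block. For this reason, the unblocked benchmark requires the agents to commit before they see how many units fall in each block.

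The outcome model does matter. If outcomes are exactly Poisson, as in several examples of \cite{toulis}, an agent's total is Poisson with mean $k\chi(A_i)$ however its rates are spread. Comparing totals is then incentive-compatible for every $B$. The design of Theorem~\ref{thm:size} imitates this situation for a number of moments proportional to the block size.

Our lower bounds concern designs that see only the outcomes and must work for all action spaces. They do not cover an experimenter who knows the action spaces or asks the agents for reports. We have not optimized the constants in Theorems~\ref{thm:size} and~\ref{thm:approx}. For $1/2<\rho<\infty$, we have identified the limiting efficiency as the value of the extremal problem in \eqref{eq:eff}, but have not evaluated it in closed form. Sharp constants for more than two agents, and blocking under interference, remain open.

\end{document}
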